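\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{notations}{Notations}
\numberwithin{equation}{section}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
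\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\F}{\mathrm{F}}

\title{Eigenvector overlaps for arbitrary population covariances\\
and the minimax rate of entrywise nonlinear shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bu_1,\bu_2,\dots$ be the eigenvectors of the sample covariance matrix of $N$ independent observations with population covariance $\Sigma$. The overlap $\av{\bu_i,\Sigma\bu_i}$ is the out-of-sample variance of the $i$-th principal component, and the oracle value in Ledoit and Wolf's nonlinear shrinkage. We show that, for every $\Sigma$ and every fixed $\tau>0$, the leading $(1-\tau)N$ overlaps can be estimated simultaneously from the sample eigenvalues with relative error $N^{-1/4+o(1)}$. Nothing is assumed about the spectrum of $\Sigma$, the dimension may be any power of $N$, and independence of the coordinates is replaced by concentration of quadratic forms. The exponent $1/4$ is minimax optimal, even for Gaussian data with a known population spectrum. The proof rests on a dimension-free two-resolvent bound, obtained by adding the observations one at a time.
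\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

When the number of variables is comparable to the number of observations, the variance of a principal component on the training data can differ greatly from its variance on new data. Recovering the latter is the basic step in high-dimensional covariance estimation without structural assumptions.

Let $Y$ be an $M\times N$ matrix of independent centered observations with covariance $\Sigma$, and write
\[
\hat\Sigma=\frac1N YY^\top=\sum_{i=1}^M\lambda_i\bu_i\bu_i^\top,\qquad \lambda_1\ge\dots\ge\lambda_M .
\]
A shrinkage estimator in the sense of Stein \cite{Stein} keeps the $\bu_i$ and changes the $\lambda_i$. Under the Frobenius loss the best such matrix is the \emph{oracle}
\[
\Sigma^{\F}=\sum_i d_i\,\bu_i\bu_i^\top,\qquad d_i:=\av{\bu_i,\Sigma\bu_i}.
\]
Ledoit and P\'ech\'e \cite{LPe} showed that macroscopic averages of the $d_i$ are described by $1/(\lambda_i|\fm(\lambda_i)|^2)$, where $\fm$ is the Stieltjes transform of the Mar\v{c}enko--Pastur law. Replacing $\fm$ by an estimate leads to the nonlinear shrinkage estimators of Ledoit and Wolf \cite{LW12,LW20}; see also \cite{BG}.

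Averages say nothing about a given principal component. Lin and Pan \cite{LP} proved that the formula holds for each $d_i$ separately, with an error of $N^{-1/2}$ in the bulk that grows to $N^{-1/6}$ at the edges. For $M<N$ they deduced that a feasible estimator is within $N^{-1/6}$ of the oracle in operator norm. They assume independent latent coordinates, a bounded $\Sigma$, and a limiting spectrum that is regular in the sense of \cite{KY}. Regularity rules out spikes, small gaps, cusps and regions of low density. They point out that spikes are not covered and that the operator norm rate might be improved.

Later and related work retains some form of regularity. Ding, Li and Yang \cite{DLY} prove $L^1$ convergence of the overlaps and allow spikes on top of a regular spectrum; for spiked models see also \cite{DGJ}. Nykyforchyn \cite{Ny} obtains bulk estimates with the optimal Hilbert--Schmidt dependence on the observable, for independent complex entries. For dependent coordinates, anisotropic local laws for a single resolvent are due to Fan, Ma, Paquette and Wang \cite{FMPW} and to Ma and Misiakiewicz \cite{MM}. Such laws do not determine individual overlaps.

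The purpose of shrinkage, however, is to work when nothing is known about $\Sigma$. This article asks whether the oracle can be recovered entry by entry for an \emph{arbitrary} $\Sigma$, and how accurately. Our answer is an explicit function $\hat d_i$ of the sample eigenvalues such that, with high probability,
\begin{equation}\label{eq:intro}
\max_{i\le M\wedge(1-\tau)N}\Big|\frac{\hat d_i}{d_i}-1\Big|\le N^{-1/4+o(1)}\qquad\text{for every }\Sigma .
\end{equation}
The same formula handles bulk, edge and outlying eigenvalues. The number and sizes of the spikes, the condition number and the decay of the spectrum are unrestricted. We also show that no estimator achieves a better exponent. The obstruction occurs at cusps, where two components of the spectrum touch. There the oracle fluctuates on the scale $N^{-1/4}$ even when the data and the population spectrum are given.

The proof has three ingredients. First, $\Sigma^{1/2}\bu_i$ is a null vector of $W-\lambda_i\Sigma^{-1}$, where $W$ is the whitened sample covariance matrix, and $\lambda_i/d_i$ is its Rayleigh quotient for $W$. We are therefore led to an equipartition problem, of the kind studied for Wigner matrices in \cite{BES,CEHK}. Second, following Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES}, we bound overlaps by a trace containing two resolvents. We estimate this trace by adding the observations one at a time while the spectral parameter moves along a characteristic. Third, the observable $W$ is built up together with the sample. This keeps the estimate accurate when the deterministic approximation of the resolvent is unbounded.

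Rank-one updates along characteristics go back to Mar\v{c}enko and Pastur \cite{MP}, and a related moving-barrier argument appears in \cite{SV}. Characteristic flows in continuous time have been used for local laws in \cite{HL,SW} and for two-resolvent estimates in \cite{CEH}. Our argument is a discrete version of the latter. It runs on the actual data, so no comparison with a Gaussian model is needed. The deterministic H\"older estimate adapts an idea of Biane \cite{Bi}, and cusps of sample covariance spectra are analyzed in \cite{HHN}.

In summary, the article makes two contributions. It proves concentration of individual eigenvector overlaps without spectral regularity or independent coordinates, and it identifies the minimax exponent for entrywise estimation of the oracle.

Section \ref{sec:overlaps} states the results on overlaps and Section \ref{sec:shrink} those on shrinkage. Section \ref{sec:laws} presents the local laws and derives the main results from them. The local laws are proved in Section \ref{sec:flow}, and the deterministic lemmas in Section \ref{sec:tech}.

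\begin{notations}
The asymptotic parameter is $N$, and $\tau\in(0,1/2)$ is a fixed small constant. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ with $C$ depending only on the fixed parameters, and $a\asymp b$ if $a\lesssim b\lesssim a$. An event holds \emph{with high probability} if its complement has probability $O(N^{-D})$ for every $D$. We write $\mathcal Y\prec\mathcal Z$ or $\mathcal Y=O_\prec(\mathcal Z)$ if $|\mathcal Y|\le N^\varepsilon\mathcal Z$ with high probability for every $\varepsilon>0$. All such statements are uniform in the deterministic matrices involved, in particular in $\Sigma$. For a matrix $B$ we put $\av B=N^{-1}\tr B$. Its operator and Frobenius norms are $\|B\|$ and $\|B\|_\F$, and $\bar B,\Re B,\Im B$ are taken entrywise. Finally, $[n]=\{1,\dots,n\}$.
\end{notations}

\section{Eigenvector overlaps}\label{sec:overlaps}

We work under two assumptions, neither of which involves $\Sigma$.

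\begin{assumption}[Dimension]\label{as:dim}
$M\le N^{1/\tau}$.
\end{assumption}

\begin{assumption}[Concentration of quadratic forms]\label{as:qf}
$Y=\sqrt N\,\Sigma^{1/2}X$, where the columns $\bx_1,\dots,\bx_N$ of $X$ are independent real vectors with $\mathbb E\bx_\mu\bx_\mu^\top=I/N$. For all $p\in\mathbb N$ and $\varepsilon>0$ there is a constant $C_{p,\varepsilon}$ such that, for every deterministic $B\in\mathbb C^{M\times M}$,
\[
\big\|\bx_\mu^\top B\bx_\mu-\av B\big\|_{L^p}\le C_{p,\varepsilon}N^{-1+\varepsilon}\|B\|_\F .
\]
\end{assumption}

Assumption \ref{as:qf} holds in the model of \cite{LP}, where $\sqrt NX$ has independent centered entries with bounded moments \cite[Lemma 2.7]{BS}. It also holds when $\sqrt N\bx_\mu$ satisfies a Poincar\'e inequality with constant $N^{o(1)}$. By \cite{Kl}, this includes all isotropic log-concave vectors.

The assumption passes to orthogonal projections of the $\bx_\mu$. By restricting to the range of $\Sigma$, we may and do suppose that $\Sigma$ is invertible. Its eigenvalues are $\sigma_1\ge\dots\ge\sigma_M>0$, and we set $\sigma_j=0$ for $j>M$. For $\Im z>0$, let $\fm(z)$ be the unique solution with positive imaginary part of
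\begin{equation}\label{eq:MP}
z=-\frac1{\fm}+\Big\langle\frac{\Sigma}{1+\fm\Sigma}\Big\rangle .
\end{equation}
It is the Stieltjes transform of a probability measure $\varrho$ on $[0,\infty)$, with $N\varrho(0,\infty)=M\wedge N$. It extends continuously to $(0,\infty)$, where $\varrho$ has density $\Im\fm/\pi$ \cite{MP,SB,SC}.

Put $k=\lfloor(1-\tau)N\rfloor$ and $k'=\lceil(1+\tau)N\rceil$. Our results concern the indices in
\begin{equation}\label{eq:J}
\bJ:=\begin{cases}[N]&\text{if }\sigma_{k'}\ge\tau\sigma_k>0,\\ [k\wedge M]&\text{otherwise.}\end{cases}
\end{equation}
Thus $\bJ$ contains all indices if $M\le(1-\tau)N$. It also contains the indices of all nonzero eigenvalues if $M\ge(1+\tau)N$ and $\Sigma$ is well conditioned or has a power-law spectrum, provided $\tau$ is small. The indices left out are those near which $\varrho$ may have a hard edge.

\begin{theorem}[Overlaps for an arbitrary population]\label{thm:overlap}
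Under Assumptions \ref{as:dim} and \ref{as:qf}, uniformly in $\Sigma$,
\[
\max_{i\in\bJ}\Big|\lambda_i|\fm(\lambda_i)|^2\av{\bu_i,\Sigma\bu_i}-1\Big|\prec N^{-1/4}.
\]
\end{theorem}

We deduce Theorem \ref{thm:overlap} from a local statement, which also covers general observables. Let $W=XX^\top$ and $\bw_i=\Sigma^{1/2}\bu_i/\sqrt{d_i}$. Then $\bw_i$ is a unit vector, and
\begin{equation}\label{eq:null}
W\bw_i=\lambda_i\Sigma^{-1}\bw_i,\qquad \av{\bw_i,W\bw_i}=\lambda_i/d_i .
\end{equation}
We therefore study approximate null vectors of $W+V$, where $V$ is any deterministic real symmetric matrix. The case of interest is $V=-E\Sigma^{-1}$ with $E>0$.

For $\eta>0$, the additive Mar\v{c}enko--Pastur equation
\begin{equation}\label{eq:b}
\frac1b=1+\av\Pi,\qquad \Pi=(V+b-\ii\eta)^{-1},
\end{equation}
has a unique solution with $\Im b<0$. Moreover, $\tr\Pi=\int(t-\ii\eta)^{-1}\mu_V(\mathrm dt)$ for a positive measure $\mu_V$ of mass $M$ \cite{MP,SB}. We set
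\begin{equation}\label{eq:par}
\rho=-\Im b,\qquad \eta_0=\eta+\rho,\qquad P=b\Pi,\qquad q=\av{P^2},\qquad L=\frac{N\eta\eta_0}{|b|^2}.
\end{equation}
Since $L=\eta\Im\tr\Pi+N\eta^2/|b|^2$, one may think of $L$ as the number of eigenvalues of $W+V$ within distance $\eta$ of zero.

\begin{theorem}[Local overlap bounds]\label{thm:local}
Let Assumption \ref{as:qf} hold, with $M$ arbitrary. Fix $\varepsilon>0$, and let $V,\eta$ be deterministic with $N^\varepsilon\le L\le N$. Let $D$ be a deterministic real symmetric matrix, and put $D^\circ=D-\av{D\Im\Pi}/\av{\Im\Pi}$. Then, simultaneously for all real unit vectors $\bw,\bw'$ with $\|(W+V)\bw\|\le\eta$ and $\|(W+V)\bw'\|\le\eta$,
\begin{align}
\big|\av{\bw,W\bw'}-|b|^2\av{\bw,\bw'}\big|&\prec\frac{|b|^2L}{\sqrt{N|1-q|}},\label{eq:locW}\\
\big|\av{\bw,D^\circ\bw'}\big|&\prec\eta\,\|D^\circ\Pi\|_\F.\label{eq:locD}
\end{align}
\end{theorem}

By \eqref{eq:null}, the theorem with $V=-E\Sigma^{-1}$ applies to $\bw_i$ whenever $|1-E/\lambda_i|\,\|W\|\le\eta$.

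\begin{remark}[Local rates]
For $L=N^\varepsilon$, the relative error in \eqref{eq:locW} is essentially $(N|1-q|)^{-1/2}$. The quantity $|1-q|$ measures the stability of \eqref{eq:b}. Its orders $1$, $N^{-1/3}$ and $N^{-1/2}$ correspond to a regular bulk, a square-root edge and a cusp. They give the rates $N^{-1/2}$, $N^{-1/3}$ and $N^{-1/4}$. Lemma \ref{lem:holder} shows that, for the indices in $\bJ$, no spectrum is less stable than a cusp.
\end{remark}

\begin{remark}[General observables]
We always have $\|D^\circ\Pi\|_\F\le2\|D\|\sqrt N/|b|$; see \eqref{eq:id}. So if $|b|\asymp1$ and $L=N^\varepsilon$, the error in \eqref{eq:locD} is at most of order $N^{\varepsilon}\|D\|/(\sqrt N\rho)$. This is the rate obtained for diagonal overlaps in \cite{LP}, now without regularity or independence. In a regular bulk the error is $N^{\varepsilon-1}\|D\|_\F$, as in \cite{Ny}. Unlike those papers, we do not treat right singular vectors or overlaps between distant energies.
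\end{remark}

\section{Nonlinear shrinkage estimators}\label{sec:shrink}

To turn Theorem \ref{thm:overlap} into an estimator, we replace $\fm$ by its empirical version
\[
\fg(z)=\frac1N\tr\Big(\frac1NY^\top Y-z\Big)^{-1},
\]
evaluated slightly above the real axis as in \cite{BG,LP}. The distance to the axis must adapt to the local scale of the spectrum, which turns out to be $1/|\fm|$.

\begin{algorithm}[Entrywise nonlinear shrinkage]\label{alg}
For each nonzero sample eigenvalue $\lambda_i$, set
\[
h_i=\inf\big\{h>0:\ h\,|\fg(\lambda_i+\ii h)|\ge N^{-3/4}\big\},\qquad
\hat d_i=\frac1{\lambda_i|\fg(\lambda_i+\ii h_i)|^2}.
\]
If $h_i=0$, put $\hat d_i=0$.
\end{algorithm}

\begin{theorem}[Entrywise recovery of the oracle]\label{thm:est}
Under Assumptions \ref{as:dim} and \ref{as:qf}, uniformly in $\Sigma$,
\[
\max_{i\in\bJ}\Big|\frac{\hat d_i}{d_i}-1\Big|\prec N^{-1/4}.
\]
The bound remains true if each $h_i$ is changed by at most a constant factor. If $M\le(1-\tau)N$, one may simply take $h_i=\lambda_iN^{-3/4}$.
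\end{theorem}

\begin{corollary}[Operator norm]\label{cor:op}
Let $M\le(1-\tau)N$, and let $\hat\Sigma^\star=\sum_i\hat d_i\bu_i\bu_i^\top$. Under Assumption \ref{as:qf}, uniformly in $\Sigma$,
\[
\big\|(\Sigma^\F)^{-1/2}\hat\Sigma^\star(\Sigma^\F)^{-1/2}-I\big\|\prec N^{-1/4},\qquad
\|\hat\Sigma^\star-\Sigma^\F\|\prec\|\Sigma\|N^{-1/4}.
\]
\end{corollary}

This is immediate from Theorem \ref{thm:est}, because $\hat\Sigma^\star$ and $\Sigma^\F$ have the same eigenvectors. The next result shows that the exponent cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\tau\le M/N\le1-\tau$. There is a matrix $\Sigma_0$ with two distinct eigenvalues, $1$ and $a\in(1,C_\tau]$, with the following property. Let the data be Gaussian with covariance $\Sigma=O\Sigma_0O^\top$, where $O$ is Haar distributed. Then for every $\varepsilon>0$,
\[
\sup_{\tilde d}\ \mathbb P\Big(\max_{i\le M}|\tilde d_i-d_i|\le N^{-1/4-\varepsilon}\Big)\longrightarrow0 .
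\]
The supremum is over all measurable functions $\tilde d$ of $Y$ and $\Sigma_0$.
\end{theorem}

Consequently, for every estimator there is a deterministic, well-conditioned $\Sigma$ on which the error exceeds $N^{-1/4-\varepsilon}$ with probability tending to one. The minimax rate is therefore $N^{-1/4+o(1)}$.

\begin{remark}[Choice of the scale]
With $h_i=\lambda_iN^{-3/4}$, Algorithm \ref{alg} is the algorithm of \cite{LP} with scale parameter $N^{-3/4}$. This lies below the range $[N^{-2/3+c},N^{-c}]$ studied there. For a regular spectrum, their choice $N^{-1/2}$ is better in the bulk. Ours is designed for the worst index and the worst spectrum.
\end{remark}

\begin{remark}[What is being estimated]
Theorem \ref{thm:est} does not say that $\hat\Sigma^\star$ is close to $\Sigma$, which is false in general when $M\asymp N$. It says that the variance of every leading principal component on new data can be read off from the sample eigenvalues.
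\end{remark}

\section{Local laws}\label{sec:laws}

\subsection{One and two resolvents}

Let $G=(W+V-\ii\eta)^{-1}$, with the notation \eqref{eq:b}--\eqref{eq:par}. Note that $|\Pi|^2=\Im\Pi/\eta_0$. From \eqref{eq:b} and its imaginary part we obtain
\begin{equation}\label{eq:id}
\av P=1-b,\qquad \av{|P|^2}=\frac\rho{\eta_0},\qquad
\Re(1-q)=\frac\eta{\eta_0}+2\av{(\Im P)^2}.
\end{equation}
In particular, $|q|\le\rho/\eta_0<1$ and $|1-b|\le\sqrt{M/N}$. Also $\rho=|b|^2\av{\Im\Pi}$.

The next two results hold under Assumption \ref{as:qf} alone. They are uniform in $M$, in $V$, and in $\eta$ with $N^\varepsilon\le L\le N$, for each fixed $\varepsilon>0$. All logarithms are principal.

\begin{proposition}[Single resolvent]\label{prop:one}
We have
\[
|\tr G-\tr\Pi|\prec\frac1\eta,\qquad
\Big|\Im\Big(\tr\log(W+V-\ii\eta)-\int\log(t-\ii\eta)\,\mu_V(\mathrm dt)\Big)\Big|\prec1 .
\]
\end{proposition}

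\begin{theorem}[Two resolvents]\label{thm:two}
Let $A$ be deterministic and real symmetric with $\tr(A\Im\Pi)=0$. Then
\begin{align}
\tr\big(\Im G\,A\,\Im G\,A\big)&\prec\|A\Pi\|_\F^2,\label{eq:twoA}\\
\tr\big(\Im G\,(W-|b|^2)\,\Im G\,(W-|b|^2)\big)&\prec\frac{N\eta_0^2}{|1-q|}.\label{eq:twoW}
\end{align}
\end{theorem}

\subsection{The self-consistent equation}

For $\Im z>0$ or $z>0$, put $\zeta(z)=-1/\fm(z)$. Then \eqref{eq:MP} reads
\begin{equation}\label{eq:zeta}
z=\mathsf z(\zeta):=\zeta\big(1-\av{P(\zeta)}\big),\qquad P(\zeta):=\frac{\Sigma}{\Sigma-\zeta},\qquad \mathsf z'(\zeta)=1-\av{P(\zeta)^2}.
\end{equation}
Taking imaginary parts gives
\begin{equation}\label{eq:imz}
\Im z=\Im\zeta\,\big(1-\av{|P(\zeta)|^2}\big).
\end{equation}
Hence $\av{|P(\zeta(z))|^2}\le1$, also on the real axis by continuity. We write $b(E,\eta)$ for the solution of \eqref{eq:b} with $V=-E\Sigma^{-1}$, and $b(E)=E/\zeta(E)$. The following three lemmas are proved in Section \ref{sec:tech}.

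\begin{lemma}[Boundary values]\label{lem:bdry}
Let $E>0$ and $V=-E\Sigma^{-1}$. Then $b(E,\eta)\to b(E)\ne0$ as $\eta\downarrow0$, and $\mu_V(0,\infty)=N\varrho(E,\infty)$.
\end{lemma}

It follows that $L\to0$ as $\eta\downarrow0$, while $L\to\infty$ as $\eta\to\infty$. For fixed $\varepsilon\in(0,1/2)$, let $\eta_E$ be the smallest $\eta$ with $L=N^\varepsilon$.

\begin{definition}
An energy $E>0$ is \emph{$K$-admissible} if $\#\{j:\sigma_j\ge K|\zeta(E)|\}\le(1-1/K)N$.
\end{definition}

\begin{lemma}[Admissible energies]\label{lem:adm}
There is $K=K(\tau)\ge2$ such that, for large $N$, the following hold.
\begin{enumerate}
\item[(i)] If $\varrho(E,\infty)\le1-\tau/2$, then $E$ is $K$-admissible.
\item[(ii)] If $\sigma_{k'}\ge\tau\sigma_k>0$, then every $E>0$ is $K$-admissible.
\item[(iii)] If $E>0$ and $E\ge N^{-2}\sigma_k$, then $|b(E)|\ge1/(MN^3)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Stability]\label{lem:holder}
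Let $E$ be $K$-admissible and $r=|\zeta(E)|$. The following hold with constants depending only on $K$.
\begin{enumerate}
\item[(i)] If $|z-E|\le cr$, then $|\zeta(z)-\zeta(E)|\lesssim r^{2/3}|z-E|^{1/3}$.
\item[(ii)] At $\eta=\eta_E$ we have $|b(E,\eta)/b(E)-1|\lesssim N^{(\varepsilon-1)/4}$ and $|1-q|\gtrsim N^{-1/2}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We can write $\bw=G\mathbf r$ with $\mathbf r=(W+V-\ii\eta)\bw$ and $\|\mathbf r\|\le\sqrt2\eta$, and likewise for $\bw'$. For any real symmetric $A$ it follows that
\[
|\av{\bw,A\bw'}|\le2\eta^2\|G^*AG\|_\F=2\eta\,\big(\tr\Im G\,A\,\Im G\,A\big)^{1/2}.
\]
Now apply Theorem \ref{thm:two}, noting that $N\eta\eta_0=|b|^2L$.
\end{proof}

We next record that the eigenvalue counting function is accurate at all energies:
\begin{equation}\label{eq:count}
\sup_{E>0}\big|\#\{i:\lambda_i>E\}-N\varrho(E,\infty)\big|\prec1 .
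\end{equation}
Fix $E$ and let $V=-E\Sigma^{-1}$. By Sylvester's law of inertia, $\#\{i:\lambda_i>E\}$ is the number of positive eigenvalues of $W+V$. For real $t$,
\[
\pi\mathbf 1(t\le0)=-\Im\log(t-\ii\eta)-\eta\Re\frac1{t-\ii\eta}+O\Big(\eta\Im\frac1{t-\ii\eta}\Big).
\]
Take $\eta=\eta_E$, sum this identity over the spectrum of $W+V$, and subtract its integral against $\mu_V$. Proposition \ref{prop:one}, Lemma \ref{lem:bdry} and $\eta\Im\tr\Pi\le L$ bound the difference in \eqref{eq:count} by $O_\prec(N^\varepsilon)$. Both counting functions are monotone with values in $[0,M\wedge N]$. A union bound over the energies with $N\varrho(E,\infty)\in\{\frac12,\frac32,\dots\}$ therefore proves \eqref{eq:count}.

\begin{proof}[Proof of Theorem \ref{thm:overlap}]
\emph{Step 1: crude bounds.} We claim that, with high probability, $\|W\|\le MN$ and
\begin{equation}\label{eq:crude}
N^{-2}(\sigma_i\vee\sigma_k)\le\lambda_i\le MN\sigma_i\qquad(i\in\bJ).
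\end{equation}
The upper bounds follow from $\|W\|\le\tr W$, Assumption \ref{as:qf} and the min-max principle.

Let $W'$ be the compression of $W$ to the top $k\wedge M$ eigenvectors of $\Sigma$. Apply \eqref{eq:locW} to $W'$ with $V=0$ and $\eta=N^{-2/5}$. Here $|b-1|\le\sqrt{1-\tau}$. Since $\|P\|=|b|/|b-\ii\eta|\le1$, \eqref{eq:id} gives $|1-q|\ge\eta/\eta_0\ge\tau$. So $L\asymp N^{1/5}$, and the error in \eqref{eq:locW} is $O(N^{-3/10})$. An eigenvalue of $W'$ below $\eta$ would thus be close to $|b|^2\gtrsim1$, which is impossible. By the min-max principle, $\lambda_i\ge N^{-2/5}\sigma_i$ for $i\le k\wedge M$.

Suppose now that $\sigma_{k'}\ge\tau\sigma_k>0$. Let $X'$ be the projection of $X$ onto the top $k'$ eigenvectors of $\Sigma$. By Assumption \ref{as:qf}, each column of $X'$ has squared distance at least $\tau/2$ from the span of the others. The sum of the reciprocals of these squared distances equals $\tr(X'^\top X')^{-1}$. Hence $\lambda_N\ge\tau\sigma_{k'}/(2N)\ge N^{-2}\sigma_k$, and \eqref{eq:crude} follows.

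\emph{Step 2: a net of energies.} By \eqref{eq:count} and Lemma \ref{lem:adm}, with high probability every $E\ge\min_{i\in\bJ}\lambda_i$ is $K$-admissible and satisfies $|b(E)|\ge1/(MN^3)$. Fix a large constant $C=C(\tau)$. Let $\mathcal E$ be the set of energies with these two properties that have the form
\[
\sigma_j(1+N^{-C})^l,\qquad j\le M\wedge N,\quad l\in\mathbb Z,\quad |l|\le N^{C+1}.
\]
This is a deterministic set of polynomial size. So \eqref{eq:locW} holds simultaneously for all $E\in\mathcal E$, with $V=-E\Sigma^{-1}$ and $\eta=\eta_E$.

For $i\in\bJ$, use \eqref{eq:crude} to choose $E\in\mathcal E$ with $\lambda_i\le E\le\lambda_i(1+N^{-C})$. The equality $L=N^\varepsilon$ forces $\eta_E\ge|b(E,\eta_E)|/N$. Together with Lemma \ref{lem:holder}(ii), this gives $\eta_E\gtrsim1/(MN^4)$. For $C$ large we therefore have
\[
\|(W-E\Sigma^{-1})\bw_i\|\le N^{-C}\|W\|\le\eta_E .
\]
Now \eqref{eq:null}, \eqref{eq:locW} and Lemma \ref{lem:holder}(ii) yield
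\[
\frac{\lambda_i}{d_i}=|b(E)|^2\big(1+O_\prec(N^{-1/4+\varepsilon})\big).
\]
Finally, $|E-\lambda_i|/|\zeta(E)|\le N^{-C}|b(E)|\le N^{-1}$. By Lemma \ref{lem:holder}(i), we may replace $|b(E)|^2$ by $|b(\lambda_i)|^2=\lambda_i^2|\fm(\lambda_i)|^2$. As $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Integration by parts and \eqref{eq:count} give
\[
\sup_{\Im z>0}\ \Im z\,|\fg(z)-\fm(z)|\prec N^{-1}.
\]
Let $i\in\bJ$ and $r=|\zeta(\lambda_i)|=1/|\fm(\lambda_i)|$. We saw that $\lambda_i$ is $K$-admissible with high probability. By Lemma \ref{lem:holder}(i), uniformly in $0<h\lesssim rN^{-3/4}$,
\begin{equation}\label{eq:g}
\fg(\lambda_i+\ii h)=\fm(\lambda_i)\big(1+O(N^{-1/4})\big)+O_\prec\Big(\frac1{Nh}\Big).
\end{equation}
Thus $h|\fg(\lambda_i+\ii h)|=(1+o(1))h/r+o(N^{-3/4})$, and so $h_i\asymp rN^{-3/4}$. For any $h$ of this order, the relative error in \eqref{eq:g} is $O_\prec(N^{-1/4})$. Theorem \ref{thm:overlap} completes the proof. If $M\le(1-\tau)N$, then $|b(\lambda_i)-1|\le\sqrt{1-\tau}$, so that $r\asymp\lambda_i$.
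\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\varepsilon<1/10$.

\emph{Step 1: a cusp.} Give the eigenvalues $1$ and $a$ the multiplicities $Ny_1=\lfloor M/2\rfloor$ and $Ny_2=\lceil M/2\rceil$. On the interval $(1,a)$, the function
\[
\av{P(\zeta)^2}=\frac{y_1}{(\zeta-1)^2}+\frac{y_2a^2}{(a-\zeta)^2}
\]
is strictly convex, with minimum $\big(y_1^{1/3}+(y_2a^2)^{1/3}\big)^3/(a-1)^2$. This minimum tends to $\infty$ as $a\downarrow1$, and to $y_2\le1/2$ as $a\to\infty$. Choose $a$ so that it equals $1$, and let $\zeta_0$ be the minimizer. Then $a$, $\zeta_0-1$ and $a-\zeta_0$ are all of order one.

By \eqref{eq:zeta}, $\mathsf z'(\zeta_0)=\mathsf z''(\zeta_0)=0$ and $\mathsf z'''(\zeta_0)=-6c_0$, where $0<c_0\asymp1$. Also $E_0:=\mathsf z(\zeta_0)=\zeta_0^2\av{P(\zeta_0)^2\Sigma^{-1}}\asymp1$. Near $\zeta_0$ we can thus write $\mathsf z(\zeta)=E_0-c_0\varphi(\zeta)^3$. Here $\varphi$ is analytic, real on the real axis, and $\varphi(\zeta)=\zeta-\zeta_0+O(|\zeta-\zeta_0|^2)$.

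For $z$ near $E_0$ with $\Im z>0$, the root with $\arg\varphi\in(\pi/3,2\pi/3)$ lies in the upper half-plane. By uniqueness it is $\zeta(z)$. Hence, as $t\downarrow0$,
\begin{equation}\label{eq:cusp}
\zeta(E_0\pm t)=\zeta_0+\frac{\pm1+\ii\sqrt3}{2}\Big(\frac t{c_0}\Big)^{1/3}+O(t^{2/3}).
\end{equation}

Let $t=N^{-3/4+\varepsilon/2}$. By \eqref{eq:cusp}, each of the intervals $E_0\pm[t,2t]$ has $\varrho$-mass of order $t^{4/3}=N^{-1+2\varepsilon/3}$. By \eqref{eq:count}, with high probability they contain sample eigenvalues $\lambda_i$ and $\lambda_j$ respectively. We choose $i,j$ as functions of $Y$. Theorem \ref{thm:overlap} gives $d_l=|\zeta(\lambda_l)|^2/\lambda_l+O_\prec(N^{-1/4})$. Using \eqref{eq:cusp} again, with high probability
\begin{equation}\label{eq:pair}
d_i-d_j\ge2N^{-1/4},\qquad 0<\lambda_i-\lambda_j\le4t .
\end{equation}

\emph{Step 2: the posterior.} We have $\Sigma^{-1}=(1+a-\Sigma)/a$. So, given $Y$, the law of $O$ has Haar density proportional to $\exp\big(\frac N{2a}\sum_l\lambda_ld_l\big)$. Condition also on the orbit of $O$ under left multiplication by rotations of the plane spanned by $\bu_i$ and $\bu_j$. Along this orbit the other $d_l$ are constant, while
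\[
d_i=\bar d+R\cos\phi,\qquad d_j=\bar d-R\cos\phi,
\]
with $\bar d$ and $R\ge|d_i-d_j|/2$ fixed. The angle $\phi$ has density proportional to $e^{\kappa\cos\phi}$, where $\kappa=NR(\lambda_i-\lambda_j)/(2a)$. This density is at most $C\sqrt{1+\kappa}$.

The set of angles for which $\cos\phi$ lies in a given interval of length $\ell$ has measure at most $C\sqrt\ell$. The conditional probability that $|d_i-\tilde d_i|\le N^{-1/4-\varepsilon}$ is therefore at most
\[
C\Big(N^{-1/4-\varepsilon}\big(R^{-1}+N(\lambda_i-\lambda_j)\big)\Big)^{1/2}.
\]
By \eqref{eq:pair}, this is $O(N^{-\varepsilon/4})$ with high probability.
\end{proof}

\section{Self-improving inequalities along the sample flow}\label{sec:flow}

We now prove Proposition \ref{prop:one} and Theorem \ref{thm:two}. Fix $V$ and $\eta$ with $N^\varepsilon\le L\le N$. The upper bound on $L$ implies $\eta\le|b|$, and hence $\eta_0\le2|b|$.

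\subsection{Preliminaries}

For $0\le n\le N$ put $t_n=n/N$ and $W_n=\sum_{\mu\le n}\bx_\mu\bx_\mu^\top$. Define
\[
G_n=\big(W_n+V+(1-t_n)b-\ii\eta\big)^{-1},\qquad \eta_n=\eta+(1-t_n)\rho .
\]
Then $G_0=\Pi$ and $G_N=G$. Each $G_n$ is a resolvent of the real symmetric matrix $W_n+V$, at a spectral parameter with imaginary part $\eta_n$.

All errors are measured by the two deterministic parameters
\[
\psi_n^2=\frac{\eta_0}{N\eta_n},\qquad \omega_n^2=\frac{|b|^2}{N\eta_n\eta_0}.
\]
They satisfy
\begin{equation}\label{eq:psi}
\psi_n\omega_n=\frac{|b|}{N\eta_n},\qquad \psi_n\le2\omega_n\le\frac2{\sqrt L},\qquad \frac{\eta_n}{\eta_{n+1}}\le2,\qquad \sum_{n<N}\psi_n^2\le1+\log\frac{\eta_0}\eta\lesssim\log N .
\end{equation}
For the last two bounds we used $\eta_n/\eta_{n+1}\le1+\psi_{n+1}^2$ and $\eta_0/\eta=N\psi_N^2$.

Consider the step from $n$ to $n+1$. We drop the index $n$ from $\psi$ and $\omega$, and write
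\[
\bx=\bx_{n+1},\qquad [B]=\bx^\top B\bx,\qquad
R=\big(W_n+V+(1-t_{n+1})b-\ii\eta\big)^{-1},\qquad \beta=\frac1{1+[R]} .
\]
The resolvent identity and the Sherman--Morrison formula give
\begin{equation}\label{eq:step}
G_n=\Big(1+\frac bNR\Big)^{-1}R,\qquad G_{n+1}=R-\beta R\bx\bx^\top R,\qquad G_{n+1}\bx=\beta R\bx .
\end{equation}
For $s\in\{+,-\}$, a superscript $+$ leaves a quantity unchanged and a superscript $-$ conjugates it. Put
\[
\delta_n=b\av{G_n-\Pi},\qquad \gamma_n^s=\frac{bb^s}N\av{G_nG_n^s}.
\]

Let $T$ be the first $n$ with $|\delta_n|>L^{1/4}\psi_n\omega_n$, and let $T=N$ if there is none. For $n<T$, the Ward identity $|G_n|^2=\Im G_n/\eta_n$ gives
\begin{equation}\label{eq:gam}
|\gamma_n^s|\le\gamma_n^-\le\frac{\rho+|b||\delta_n|}{N\eta_n}\le\gamma_n^\star:=\frac\rho{N\eta_n}+L^{-3/4}\psi_n^2\le2\psi_n^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:norms}
|\delta_n|\le\psi,\qquad |b|\,\|R\|\lesssim N\psi\omega,\qquad |b|\,\|R\|_\F\lesssim N\psi .
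\end{equation}

The following notation separates the martingale part of an increment from its remainder.

\begin{definition}
Let $\Phi_n\ge0$ be deterministic. Before a given stopping time, we write $\xi_n=\cN(\Phi_n)$ if
\[
\xi_n=[B_n]-\av{B_n}+O_\prec(\psi_n^2\Phi_n),
\]
where $B_n$ is a function of $\bx_1,\dots,\bx_n$ with $\|B_n\|_\F\lesssim N\psi_n\Phi_n$.
\end{definition}

By Assumption \ref{as:qf}, $\cN(\Phi)\prec\psi\Phi$. Hence $\cN(\Phi)\cN(\Phi')=\cN(\Phi\Phi')$. The notation is also stable under conjugation and under multiplication by bounded functions of $\bx_1,\dots,\bx_n$.

\begin{lemma}[Discrete Gronwall estimate]\label{lem:gron}
Let $m\in\{0,1,2\}$ and let $\Phi$ be deterministic. Suppose that, for $n$ below a stopping time $T'\le T$,
\[
\Xi_{n+1}=(1+g_n)\Xi_n+\cN(\Phi\eta_n^{-m}),\qquad |g_n|\le m\gamma_n^\star .
\]
Then $|\Xi_n|\prec(\eta_0^m|\Xi_0|+\Phi)\eta_n^{-m}$ for $n\le T'$.
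\end{lemma}

\begin{proof}
Let $\mathcal M_n$ be the sum of the terms $[B_j]-\av{B_j}$ over $j<n\wedge T'$. This is a martingale. Burkholder's inequality, Assumption \ref{as:qf} and \eqref{eq:psi} give $\mathcal M_n\prec\Phi\eta_n^{-m}$. Then $\Xi'_n=\Xi_n-\mathcal M_n$ satisfies
\[
|\Xi'_{n+1}|\le(1+\gamma_n^\star)^m|\Xi'_n|+O_\prec(\psi_n^2\Phi\eta_n^{-m}).
\]
Since $1+\rho/(N\eta_n)\le\eta_n/\eta_{n+1}$, we have $\prod_{j\le l<n}(1+\gamma_l^\star)\lesssim\eta_j/\eta_n$. Iterating and using \eqref{eq:psi} proves the claim.
\end{proof}

\subsection{Single resolvent: proof of Proposition \ref{prop:one}}

Let $n<T$. By \eqref{eq:b}, \eqref{eq:step} and \eqref{eq:norms},
\begin{equation}\label{eq:beta}
b(1+[R])=1+\delta_n+\cN(1),\qquad \beta=b\big(1-\delta_n+\cN(1)\big).
\end{equation}
Suppose that $B$ is a function of $\bx_1,\dots,\bx_n$ with $|b\av B|\lesssim\psi\Phi/\omega$ and $|b|\|B\|_\F\lesssim N\psi\Phi$. Multiplying out and using $\psi\le2\omega$, we obtain
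\begin{equation}\label{eq:gen}
\beta[B]-b\av B=-\delta_n\,b\av B+\cN(\Phi).
\end{equation}

By \eqref{eq:step},
\[
\delta_{n+1}-\delta_n=-\big(\beta[B]-b\av B\big)+O(\psi^3\omega),\qquad B=\frac bNR^2 .
\]
Here $b\av B=\gamma_n^++O(\psi^3\omega)$, and \eqref{eq:gen} applies with $\Phi=\psi\omega$. Therefore
\[
\delta_{n+1}=(1+\gamma_n^+)\delta_n+\cN\Big(\frac{|b|}{N\eta_n}\Big),\qquad \delta_0=0 .
\]
Lemma \ref{lem:gron} gives
\begin{equation}\label{eq:delta}
\delta_n\prec\psi_n\omega_n\qquad(n\le T).
\end{equation}
This improves on the threshold defining $T$, so $T=N$ with high probability. The first claim of the proposition follows. From now on, the term $\delta_nb\av B$ in \eqref{eq:gen} can be absorbed into $\cN(\Phi)$.

Next let $\ell_n=\tr\log G_n^{-1}$. Then
\[
\ell_{n+1}-\ell_n=\log(1+[R])-\tr\log\Big(1+\frac bNR\Big).
\]
Both $1+[R]$ and $1/b$ have arguments in $[0,\pi]$. So \eqref{eq:beta} gives $\log(1+[R])=-\log b+\delta_n+\cN(1)$. The second term equals $b\av R+O(\psi^2)=1-b+\delta_n+O(\psi^2)$. Lemma \ref{lem:gron} with $m=0$ now yields $\ell_N=\mathcal L(\eta)+O_\prec(1)$, where
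\begin{equation}\label{eq:Lcal}
\mathcal L(\eta)=\tr\log(V+b-\ii\eta)-N\log b-N(1-b).
\end{equation}
By \eqref{eq:b}, the partial derivative of the right side in $b$ vanishes. Thus $\mathcal L'(\eta)=-\ii\tr\Pi$. Also $\Im\mathcal L(\eta)\to-M\pi/2$ as $\eta\to\infty$. These two facts give, for all $\eta>0$,
\begin{equation}\label{eq:Lmu}
\Im\mathcal L(\eta)=\Im\int\log(t-\ii\eta)\,\mu_V(\mathrm dt),
\end{equation}
and the second claim follows. \qed

\subsection{Two resolvents with one observable}

We first describe one step of the flow with the observable held fixed.

\begin{lemma}\label{lem:frozen}
Let $A$ be a real symmetric function of $\bx_1,\dots,\bx_n$, and put $Z=RAR^s$ and $\Theta=\tr(G_nAG_n^s)$. Suppose that $\|Z\|_\F\lesssim\mathfrak z$ and $|\Theta|\lesssim\mathfrak z/\omega$, with $\mathfrak z$ deterministic. Then, for $n<T$,
\begin{gather}
\tr(G_{n+1}AG_{n+1}^s)=(1+\gamma_n^s)\Theta+\cN(\omega\mathfrak z),\label{eq:frozen}\\
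N[Z]=\Theta+\cN(\mathfrak z/\psi),\qquad
\frac{\beta\beta^s}N[R^sR]=\gamma_n^s+\cN(\psi\omega).\label{eq:aux}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:step} and \eqref{eq:norms},
\begin{align*}
\Theta&=\tr Z-b\av{ZR}-b^s\av{R^sZ}+O(\psi^2\omega\mathfrak z),\\
\tr(G_{n+1}AG_{n+1}^s)&=\tr Z-\beta[ZR]-\beta^s[R^sZ]+\beta\beta^s[Z][R^sR].
\end{align*}
We have $|b\av{ZR}|\lesssim\psi\mathfrak z$ and $|b|\|ZR\|_\F\lesssim N\psi\omega\mathfrak z$, and the same bounds hold for $R^sZ$. In particular $\tr Z=\Theta+O(\psi\mathfrak z)$, which gives the first part of \eqref{eq:aux}. The second part follows from \eqref{eq:beta}, \eqref{eq:delta} and $|b|^2\|R^2\|_\F\lesssim N^2\psi^2\omega$.

Subtract the two expansions. By \eqref{eq:gen}, the terms linear in $\beta$ and $b$ cancel up to $\cN(\omega\mathfrak z)$. By \eqref{eq:aux}, the last term is $\gamma_n^s\Theta+\cN(\omega\mathfrak z)$.
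\end{proof}

Taking $A=I$ and $\mathfrak z=N^2\psi^2\omega/|b|^2$, we get
\begin{equation}\label{eq:gamrec}
\gamma_{n+1}^s=(1+\gamma_n^s)\gamma_n^s+\cN(\psi^2\omega^2).
\end{equation}
Let $g_n=q/(N(1-t_nq))$. The bound $|q|\le\rho/\eta_0$ implies
\begin{equation}\label{eq:tq}
|1-t_nq|\ge\frac{\eta_n}{\eta_0},\qquad |1-t_nq|\ge\frac{|1-q|+1-t_n}3,\qquad |g_n|\le\frac{\rho}{N\eta_n}.
\end{equation}
Moreover, $g_0=\gamma_0^+$ and $g_{n+1}=g_n/(1-g_n)=(1+g_n)g_n+O(\psi^6)$. Subtract this recursion from \eqref{eq:gamrec} and apply Lemma \ref{lem:gron} with $m=2$. The result is
\begin{equation}\label{eq:gamlaw}
|\gamma_n^+-g_n|\prec\psi_n^2\omega_n^2 .
\end{equation}

We treat both parts of Theorem \ref{thm:two} together by setting
\[
A_n=A+\alpha(W_n-t_n|b|^2).
\]
For \eqref{eq:twoA} we take $\alpha=0$, and for \eqref{eq:twoW} we take $A=0$ and $\alpha=1$. Let $\cF_0$ be the right side of the estimate in question. We may assume $\cF_0>0$. Put
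\[
F_n=\tr(\Im G_n\,A_n\Im G_n\,A_n),\qquad \Theta_n^s=\tr(G_nA_nG_n^s),\qquad \nu=\alpha N\Big(1-\frac{\bar b}b\Big).
\]
Then $\Theta_0^-=0$ and $|b\nu|=2\alpha N\rho$. In both cases,
\begin{equation}\label{eq:F0}
F_0+\alpha N\eta_0^2+\frac{|b|^2|\Theta_0^++\nu|^2}{N|1-q|}\lesssim\cF_0 .
\end{equation}
This is clear for $\alpha=1$. For $\alpha=0$ we have $F_0\le\|A\Pi\|_\F^2$. Since $\tr(AP\bar P)=0$, \eqref{eq:id} also gives
\[
|b|^2|\Theta_0^+|=|\tr AP(P-\bar P)|\le2\|AP\|_\F\|\Im P\|_\F\le|b|\,\|A\Pi\|_\F\sqrt{2N|1-q|}.
\]

Let $\cF=L^{1/4}\cF_0$ and $\mathfrak z_n=\sqrt\cF/\eta_n$. Let $T'$ be the first $n\le T$ at which
\[
F_n>\cF\qquad\text{or}\qquad \max_s|\Theta_n^s|>\mathfrak z_n/\omega_n ,
\]
and let $T'=T$ if there is none. Note that $\|G_nA_nG_n^s\|_\F^2=F_n/\eta_n^2$. So, by \eqref{eq:step}, Lemma \ref{lem:frozen} applies to $A_n$ for $n<T'$.

We have $A_{n+1}=A_n+\alpha\Delta$, where $\Delta=\bx\bx^\top-|b|^2/N$. By \eqref{eq:step}, \eqref{eq:aux} and \eqref{eq:gamrec},
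\[
\tr(G_{n+1}\Delta G_{n+1}^s)=\beta\beta^s[R^sR]-N\frac{\bar b}{b^s}\gamma_{n+1}^s
=N\Big(1-\frac{\bar b}{b^s}\Big)\gamma_n^s+\cN(N\psi\omega).
\]
By \eqref{eq:F0}, $\alpha N\psi\le\alpha\sqrt N\eta_0/\eta_n\lesssim\mathfrak z_n$. Adding \eqref{eq:frozen}, we find
\begin{equation}\label{eq:Threc}
\begin{aligned}
\Theta_{n+1}^-&=(1+\gamma_n^-)\Theta_n^-+\cN(\omega\mathfrak z_n),\\
\Theta_{n+1}^++\nu&=(1+\gamma_n^+)(\Theta_n^++\nu)+\cN(\omega\mathfrak z_n).
\end{aligned}
\end{equation}

Let $\vartheta_n=(\Theta_0^++\nu)/(1-t_nq)$. By \eqref{eq:F0} and \eqref{eq:tq},
\begin{equation}\label{eq:vartheta}
|\vartheta_n|+|\nu|\lesssim\frac{\sqrt{\cF_0}}{\eta_n\omega_n},\qquad
\frac{|b|^2}{N^2}\sum_{n<N}\big(|\vartheta_n|^2+|\nu|^2\big)\lesssim\cF_0 .
\end{equation}
For the first bound we used $|1-t_nq|^2\gtrsim|1-q|\eta_n/\eta_0$. For the second we used $\sum_{n<N}|1-t_nq|^{-2}\lesssim N/|1-q|$.

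Now $\vartheta_{n+1}=\vartheta_n/(1-g_n)$. By \eqref{eq:gamlaw} and \eqref{eq:vartheta}, this equals $(1+\gamma_n^+)\vartheta_n+O_\prec(\psi^2\omega\mathfrak z_n)$. Subtract it from \eqref{eq:Threc}, and apply Lemma \ref{lem:gron} with $m=1$ and $\Phi=\sqrt{\cF/L}$. For $n\le T'$ we obtain
\begin{equation}\label{eq:Thlaw}
|\Theta_n^-|+|\Theta_n^++\nu-\vartheta_n|\prec\mathfrak z_n/\sqrt L .
\end{equation}
Define $\Lambda_n=|b|^2N^{-2}\max_s|\Theta_n^s|^2$. Then \eqref{eq:vartheta}, \eqref{eq:Thlaw} and \eqref{eq:psi} imply
\begin{equation}\label{eq:ladder}
\sum_{n<T'}\Lambda_n\prec\cF_0+\cF/L\lesssim\cF_0 .
\end{equation}

\subsection{Two observables: proof of Theorem \ref{thm:two}}

We claim that, for $n<T'$,
\begin{equation}\label{eq:Frec}
F_{n+1}-F_n=\cN(\omega\cF)+O_\prec(\Lambda_n+\alpha\eta_0^2).
\end{equation}
Write $J=\Im R$, $J_+=\Im G_{n+1}$ and $Z^s=RA_nR^s$. Let $\cQ(J')=\tr(J'A_nJ'A_n)$, so that
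\begin{equation}\label{eq:Fsplit}
F_{n+1}=\cQ(J_+)+2\alpha\tr(J_+A_nJ_+\Delta)+\alpha\tr(J_+\Delta J_+\Delta).
\end{equation}
We estimate the three terms in turn.

\medskip\noindent\underline{\emph{The first term.}}
By \eqref{eq:step}, $\Im G_n=J-\Im(bR^2/N)+J'$, and all these matrices are functions of $W_n+V$. Since $|R|^2=J/\eta_{n+1}$, we have $|\Im(bR^2/N)|\lesssim\psi\omega J$ and $|J'|\lesssim\psi^2\omega^2J$ as quadratic forms. In an eigenbasis of $W_n+V$, the form $\cQ$ has the nonnegative coefficients $(A_n)_{ij}^2$. Hence $\cQ(J)\lesssim\cF$, and
\[
F_n=\cQ(J)-2\Im\big(b\av B\big)+O(\psi^2\omega^2\cF),\qquad B=RA_nJA_nR .
\]
The trace norm of $B$ is $\tr(|R|A_nJA_n|R|)=\cQ(J)/\eta_{n+1}$. So \eqref{eq:gen} applies to $B$ with $\Phi=\omega\cF$.

On the other hand, $J_+=J-\Im(\beta R\bx\bx^\top R)$. Expanding the square gives
\[
\cQ(J_+)=\cQ(J)-2\Im\big(\beta[B]\big)+\tfrac12|\beta|^2\big|[Z^-]\big|^2-\tfrac12\Re\big(\beta^2[Z^+]^2\big).
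\]
By \eqref{eq:aux}, $|\beta[Z^s]|^2\prec\Lambda_n+\psi^2\omega^2\cF$. Therefore
\[
\cQ(J_+)-F_n=\cN(\omega\cF)+O_\prec(\Lambda_n).
\]

\medskip\noindent\underline{\emph{The second term.}}
Here $\alpha=1$. By \eqref{eq:step}, $2\tr(J_+A_nJ_+\Delta)=\Re(C_--C_+)$, where
\[
C_s=\beta\beta^s[Z^s]-\frac{|b|^2}N\tr(G_{n+1}A_nG_{n+1}^s).
\]
Lemma \ref{lem:frozen}, \eqref{eq:beta} and \eqref{eq:delta} give
\[
C_s=\frac{bb^s-|b|^2}N\,\Theta_n^s+\cN\Big(\frac{|b|^2\mathfrak z_n}{N\psi}\Big).
\]
The argument of $\cN$ equals $|b|\omega\sqrt\cF$. This is $O(\omega\cF)$, because $|b|^2\le N\eta\eta_0\lesssim\cF_0$. The main term vanishes for $s=-$. For $s=+$ it is at most $2\rho\sqrt{\Lambda_n}\le\eta_0^2+\Lambda_n$.

\medskip\noindent\underline{\emph{The third term.}}
By \eqref{eq:step} and \eqref{eq:aux}, $[J_+]=\eta_{n+1}|\beta|^2[\bar RR]\prec\eta_nN\psi^2=\eta_0$. By \eqref{eq:gamrec}, $|b|^4N^{-2}\tr J_+^2\le|b|^2\gamma_{n+1}^-\prec|b|^2\psi^2=\eta_0^2\omega^2$. Hence
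\[
\tr(J_+\Delta J_+\Delta)\le2[J_+]^2+2|b|^4N^{-2}\tr J_+^2\prec\eta_0^2 .
\]

\medskip
This proves \eqref{eq:Frec}. Now sum over $n$. We use Lemma \ref{lem:gron} with $m=0$ for the $\cN$ terms, and \eqref{eq:F0} and \eqref{eq:ladder} for the rest. This gives
\[
F_n\prec\cF_0+\cF/\sqrt L\lesssim\cF_0\qquad(n\le T').
\]
Together with \eqref{eq:vartheta} and \eqref{eq:Thlaw}, this improves both thresholds defining $T'$ by a power of $N$. Hence $T'=T=N$ with high probability, and $F_N\prec\cF_0$. \qed

\section{Proof of the technical lemmas}\label{sec:tech}

Throughout this section, $P_j$ denotes the eigenvalue of $P$ corresponding to $\sigma_j$.

\subsection{Boundary values}

\begin{proof}[Proof of Lemma \ref{lem:bdry}]
By \eqref{eq:id}, $b(E,\eta)$ is bounded. Let $b_0$ be a limit point as $\eta\downarrow0$. If $b_0=0$, then $P\to0$, and so $b=1-\av P\to1$, a contradiction. Therefore $\zeta_1=E/b_0$ is well defined, and it satisfies
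\[
\Im\zeta_1\ge0,\qquad \mathsf z(\zeta_1)=E,\qquad \av{|P(\zeta_1)|^2}\le1 .
\]
The point $\zeta_2=\zeta(E)$ has the same three properties. It is finite, since $\mathsf z(\zeta)\to\infty$ as $\zeta\to\infty$. If $\zeta_1\ne\zeta_2$, then
\[
0=\frac{\mathsf z(\zeta_1)-\mathsf z(\zeta_2)}{\zeta_1-\zeta_2}=1-\av{P(\zeta_1)P(\zeta_2)} .
\]
Equality in the Cauchy--Schwarz inequality forces $P(\zeta_1)=\overline{P(\zeta_2)}$, that is, $\zeta_1=\bar\zeta_2$. Both points lie in the closed upper half-plane, so they coincide. This proves the first claim.

In particular, $\av\Pi=1/b-1$ stays bounded as $\eta\downarrow0$, so $\mu_V$ has no atom at zero. Now take Gaussian data of size $lM\times lN$ with population covariance $\Sigma\otimes I_l$, and let $l\to\infty$. By Sylvester's law, the number of sample eigenvalues above $E$ equals the number of positive eigenvalues of the corresponding matrix $W+V\otimes I_l$. Divide both numbers by $l$. By the multiplicative and additive Mar\v{c}enko--Pastur theorems \cite{MP,SB}, they converge to $N\varrho(E,\infty)$ and $\mu_V(0,\infty)$ respectively.
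\end{proof}

\subsection{Admissible energies}

\begin{proof}[Proof of Lemma \ref{lem:adm}]
Write $\zeta=\zeta(E)$, $P=P(\zeta)$ and $\phi=\arg\zeta\in[0,\pi]$. Note that admissibility is preserved when $K$ is increased.

(i) Let $\eta\downarrow0$ in \eqref{eq:Lcal} and \eqref{eq:Lmu}. We use Lemma \ref{lem:bdry} and the relations
\[
\Im b=-\Im\av P,\qquad \pi+\arg(b-E/\sigma_j)=-\arg(1-P_j).
\]
Here the arguments of $b$, $b-E/\sigma_j$ and $1-P_j$ are taken in $[-\pi,0]$. The result is
\begin{equation}\label{eq:cdf}
\pi\varrho(E,\infty)=\phi-\frac1N\sum_j\big(\arg(1-P_j)+\Im P_j\big).
\end{equation}
Every summand is $O(|P_j|^2)$. Call $j$ \emph{large} if $\sigma_j\ge K|\zeta|$. For large $j$ we have $P_j=1+O(1/K)$ and $1-P_j=-\zeta P_j/\sigma_j$. So the summand equals $\phi-\pi+O(1/K)$.

Suppose that more than $(1-1/K)N$ indices are large. Since $\av{|P|^2}\le1$, their number is $N(1+O(1/K))$, and the other indices contribute $O(1/K)$ to $\av{|P|^2}$. Then \eqref{eq:cdf} gives $\varrho(E,\infty)=1+O(1/K)$, with an absolute constant. For large $K$ this contradicts the hypothesis.

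(ii) If $\sigma_{k'}\ge K_0|\zeta|$, then $\av{|P|^2}\ge(1+\tau)(1+1/K_0)^{-2}$. This exceeds $1$ for $K_0=4/\tau$. Hence $\sigma_k\le\sigma_{k'}/\tau<4|\zeta|/\tau^2$, and the claim follows.

(iii) Suppose that $|b(E)|<1/(MN^3)$. Then $|\zeta|\ge MN\sigma_k$, so $|P_j|\le2/(MN)$ for $j\ge k$. By the Cauchy--Schwarz inequality,
\[
|1-b(E)|=|\av P|\le\sqrt{k/N}+2/N^2 .
\]
This is impossible for large $N$.
\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Lemma \ref{lem:holder}]
We consider two families of parameters at once.
\begin{itemize}
\item In the first, $\Im z>0$, $\eta=0$, $\zeta=\zeta(z)$, $b=z/\zeta$ and $P=P(\zeta)$.
\item In the second, $z=E$, $\eta>0$, $b=b(E,\eta)$, $\zeta=E/b$, and $P$ is given by \eqref{eq:par}.
\end{itemize}
In both, put $q=\av{P^2}$, $\theta=\Im\zeta/|\zeta|$, $u=\eta/|b|$ and $\chi=1-\av{|P|^2}>0$. Then
\[
\frac1{P_j}=1-\frac\zeta{\sigma_j}-\frac{\ii\eta}b,\qquad \Re(1-q)=\chi+2\av{(\Im P)^2},\qquad u|P_j|\le\chi .
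\]
In the second family, the last bound follows from $|P_j|\le|b|/\eta_0$ and $\chi=\eta/\eta_0$.

We first show that
\begin{equation}\label{eq:stab}
|1-q|\gtrsim\theta^2\qquad\text{whenever}\quad|\zeta|\ge r/2\ \text{ and }\ u\le\frac1{20K}.
\end{equation}
By admissibility, at most $(1-1/K)N$ indices have $\sigma_j\ge20K|\zeta|$. Each of them satisfies $|1/P_j-1|\le1/(10K)$. Together they contribute at most $1-1/(2K)$ to $\av{|P|^2}$. So either $\chi\ge1/(4K)$, in which case \eqref{eq:stab} holds, or the remaining indices contribute at least $1/(4K)$.

For a remaining index we have $|P_j||\zeta|/\sigma_j\ge c_1:=1/(40K+1)$. Thus
\[
|\Im P_j|=|P_j|^2\,\big|\Im(1/P_j)\big|\ge|P_j|\,(c_1\theta-\chi).
\]
If $\chi\le c_1\theta/2$, this gives $\av{(\Im P)^2}\gtrsim\theta^2$. Otherwise $\chi\gtrsim\theta\ge\theta^2$. This proves \eqref{eq:stab}.

(i) In the first family, $\zeta'(z)=1/(1-q)$. By \eqref{eq:imz}, $|1-q|\ge\chi=\Im z/(\theta|\zeta|)$. Combining this with \eqref{eq:stab}, we get
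\[
|\zeta'(z)|\lesssim\min\Big(\frac1{\theta^2},\frac{\theta|\zeta|}{\Im z}\Big)\lesssim\Big(\frac r{\Im z}\Big)^{2/3}
\]
as long as $r/2\le|\zeta|\le2r$. Join $E$ to $z$ by going up to height $|z-E|$, then horizontally, then down. Integration along this path changes $\zeta$ by $O(r^{2/3}|z-E|^{1/3})$. For small $c$, a continuity argument shows that the restriction on $|\zeta|$ is never violated.

(ii) In the second family, $\theta=\rho/|b|$, $\chi=u/(u+\theta)$ and $L=Nu(u+\theta)$. For $\eta\le\eta_E$ we therefore have $u\le N^{(\varepsilon-1)/2}$ and $\theta\le N^{\varepsilon-1}/u$.

Differentiating \eqref{eq:b} gives $\partial_\eta b=-\ii q/(1-q)$. As long as $|b|/|b(E)|\in[1/2,2]$, it follows from \eqref{eq:id} and \eqref{eq:stab} that
\[
|\partial_\eta b|\lesssim\min\Big(\frac1{\theta^2},\frac\theta u\Big)\le\min\big(u^{-2/3},N^{\varepsilon-1}u^{-2}\big).
\]
The integral of the right side over $u\in(0,\infty)$ is $O(N^{(\varepsilon-1)/4})$, and $u\asymp\eta/|b(E)|$. Starting from Lemma \ref{lem:bdry}, a continuity argument proves the first claim.

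Finally, let $\eta=\eta_E$. If $\theta\le u$, then $|1-q|\ge\chi\ge1/2$. Otherwise \eqref{eq:stab} gives
\[
|1-q|^2\gtrsim\theta^2\chi\ge\frac{\theta u}2\ge\frac L{4N}\ge\frac1{4N}.\qedhere
\]
\end{proof}

\end{document}
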